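\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Unpaired Data for Denoising under Gaussian Mixture Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unpaired restoration methods fit a noise model to separate sets of clean and noisy images, and then train a denoiser on synthetic pairs. We determine when this can replace paired supervision in high dimension $d$, in the following setting. The noise is independent of the signal and satisfies an exponential energy bound. The prior is a mixture of centered Gaussians with weights bounded below and with well-conditioned, separated covariances $\Sigma_j$. The answer is governed by the \emph{crossing index} $k=\min_i\max_j\|(\Sigma_i-\Sigma_j)_+\|_F^2$. Matching both marginals to total variation $\varepsilon$ gives excess risk at most $e^{C(1+k)}\varepsilon^c$ per pixel, with constants independent of $d$. Conversely, every such prior with $k\ge C\log d\log\log d$ admits two noise laws that one pair distinguishes with high probability, but for which every unpaired learner needs $e^{ck}$ samples to approach the Bayes risk. We also prove a depth threshold. For all priors and independent noises with exponential tails, polynomially many unpaired samples suffice to compete with two-layer networks of polynomial norm, whereas three-layer networks can require $e^{cd}$ samples.
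\end{abstract}

\section{Introduction}

Many imaging tasks ask for an unknown $X\in\R^d$ given a corrupted measurement. The basic case is
\[
Y=X+\Xi,
\]
where the law of the noise $\Xi$ is unknown. With pairs $(X,Y)$, a denoiser can be fitted by regression. Such pairs are hard to acquire, while separate collections of clean and noisy images are plentiful. Unpaired methods therefore learn a noise model from the two marginals and use it to synthesize training pairs. Adversarial networks~\cite{c2n}, normalizing flows~\cite{deflow}, variational autoencoders~\cite{ludvae} and diffusion models~\cite{luddif} have all been used in this way.

Some guarantees are available. Bao, Dang, Duan, Jiao and Sun~\cite{luddif} build proxy pairs from a weak coupling of two diffusion processes and bound the resulting bias. Their bound contains the non-Gaussianity of the noise, which does not decrease with the amount of data, and they leave open how to reduce the error. Zou, Zhang, Shen and Bao~\cite{ludmsr} give a bound for multi-scale representations, which retains an alignment term. For distribution matching~\cite{meanti}, Ryckeboer, Meanti and Mairal~\cite{ryckeboer} show in a scalar model that an operator error can affect reconstruction more than it affects the measurement law. Cao et al.~\cite{cao} treat low-dimensional corruptions by moment matching.

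For independent noise the problem is also related to deconvolution, with the prior acting as the kernel. Recovering the noise law then has logarithmic rates if the prior is Gaussian~\cite{fan,johannes}, and denoising bounds derived from deconvolution~\cite{vashistha} inherit this ill-posedness. The denoiser itself can be much easier to learn. For a single Gaussian kernel, Tweedie's formula gives nearly parametric rates in fixed dimension~\cite{jiangzhang,saha}, and related formulas exist for other kernels~\cite{raphan,torres}.

These results do not say whether accurate marginals force an accurate denoiser when $d$ is large. We answer this question for a class of Gaussian mixtures, the standard models of image patches~\cite{portilla,zoran,yu}. Throughout, the noise is independent of the signal, and the clean and noisy samples are independent of each other. Our contributions are as follows.

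\begin{itemize}
\item For the mixtures and noises of Assumptions~\ref{as:prior} and~\ref{as:noise}, we show that marginal matching controls the excess risk up to a factor $e^{C(1+k)}$, where $k$ is the crossing index (Theorem~\ref{thm:upper}). The exponent has the right order for \emph{every} such prior with $k\ge C\log d\log\log d$, and no other unpaired method avoids it (Theorem~\ref{thm:lower}). In particular, the guarantee is dimension-free if one covariance lies below all the others. For stationary textures with no smallest power spectrum, the cost is exponential in $d$.
\item We locate the obstruction in the depth of the denoiser. Under exponential tails alone, two-layer networks of polynomial norm can be learned from polynomially many unpaired samples (Theorem~\ref{thm:two}). This fails for three-layer networks (Theorem~\ref{thm:three}).
\item For bounded priors, we show that no unpaired method can improve on the dimension-free denoising guarantee of the weak coupling of~\cite{luddif} by more than a factor $O(\log n)$, where $n$ is the sample size and the non-Gaussianity lies in $[1/n,1]$ (Corollary~\ref{cor:weak}).
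\end{itemize}

The lower bounds use Gaussian wiretap codes~\cite{wyner,leung}, built by the usual random-coding and resolvability arguments~\cite{hayashi} and amplified by parity secret sharing. The idea of a sum that reveals a prescribed function of its summands and nothing more is that of additive randomized encodings~\cite{hikr}. Bitansky, Erabelli, Garg and Ishai~\cite{begi} construct statistically secure encodings for all finite functions. In that work both summands are designed, whereas here one of them follows a given prior. Theorem~\ref{thm:two} uses Barron's Fourier view of shallow networks~\cite{barron}. Earlier depth separations concern approximation~\cite{eldan} or supervised learning~\cite{parkinson}.

\section{Preliminaries}

\paragraph{Notation}
We write $|x|$ for the Euclidean norm, $A_+$ for the positive part of a symmetric matrix, and $G_\Sigma$ for $\mathcal N(0,\Sigma)$, possibly degenerate. For a finite measure $\rho$, $\hat\rho$ is its Fourier transform, $x_l\rho$ is its product with the $l$th coordinate, and $\|\rho\|$ is its total variation norm. We identify measures with their densities, so that $\|\cdot\|$ is also the $L^1$ norm. Positive constants $c,C$ may change from line to line. They depend only on the parameter $\eta$ in Section~\ref{sec:main}, and they are absolute in Section~\ref{sec:depth}.

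\paragraph{Denoising risk}
Let $X\sim\mu$ and $\Xi\sim\nu$ be independent. The risk per pixel and the excess risk of a denoiser $f$ are
\[
R(f)=\frac1d\,\E|f(Y)-X|^2,\qquad \Ex(f)=R(f)-R(f^*),\qquad f^*(y)=\E[X\mid Y=y].
\]
With $p=\mu*\nu$ and $q_l=(x_l\mu)*\nu$, we have $q_l=f_l^*p$ and
\begin{equation}\label{eq:risk}
\bar R(f)\coloneqq R(f)-R(0)=\frac1d\sum_{l=1}^d\Big(\int f_l^2\,\mathrm dp-2\int f_l\,\mathrm dq_l\Big).
\end{equation}
A tilde marks the same objects for a fitted model $(\tilde\mu,\tilde\nu)$.

\paragraph{Classical tools}
We use the following facts.
\begin{enumerate}[label=(T\arabic*)]
\item If $Z\sim G_\Delta$, then $\mathbb P\big(\big||Z|-\sqrt{\tr\Delta}\big|\ge u\big)\le2\exp(-cu^2/\|\Delta\|_{\rm op})$~\cite[Theorem 6.3.2]{vershynin}. Among balls of a given radius, the centered one has the largest $G_\Delta$-measure~\cite{anderson}.
\item (Two-constants theorem~\cite[Section 4.3]{ransford}.) Let $F$ be holomorphic on a bounded domain $\Omega$, with $|F|\le M_1$ on $\Omega$ and $|F|\le M_0$ on a segment in $\Omega$. Then $|F(z)|\le M_0^{\omega(z)}M_1^{1-\omega(z)}$, where $\omega(z)>0$ is the harmonic measure of the segment in its complement. For the unit disc and its real diameter, $1-\omega(z)=\frac2\pi\arctan\frac{2|\operatorname{Im}z|}{1-|z|^2}\le2|z|$ when $|z|\le\frac12$.
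\item Given $h\ge2$ candidate densities $p_i$ and $n$ samples from $p$, the minimum distance estimate selects a candidate $\tilde p$ with $\E\|\tilde p-p\|\le3\min_i\|p_i-p\|+C\sqrt{(\log h)/n}$~\cite[Chapter 6]{devroye}.
\end{enumerate}

\section{The crossing index and the price of unpaired data}\label{sec:main}

\subsection{Problem formulation}

Fix $\eta\in(0,1/100]$.

\begin{assumption}[Prior]\label{as:prior}
The prior is $\mu=\sum_{j=1}^m\pi_jG_{\Sigma_j}$, where $\pi_j\ge\eta$, $\eta I\preceq\Sigma_j\preceq I$, and $\|\Sigma_i-\Sigma_j\|_F^2\ge\eta d$ for $i\ne j$.
\end{assumption}

The last condition says that different classes differ by a constant amount per pixel. The covariances need not commute. Note that $m\le1/\eta$.

\begin{assumption}[Noise]\label{as:noise}
The noise is independent of $X$, and $\E\exp(\eta|\Xi|^2)\le e^d$.
\end{assumption}

Apart from this energy bound, the noise is arbitrary. It may be singular, non-Gaussian and correlated across pixels. Since $\hat\mu>0$, the marginals $\mu$ and $\mu*\nu$ determine $\nu$. The joint law is therefore always identifiable, and the issue is stability. Define the \emph{crossing index}
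\begin{equation}\label{eq:k}
k=k(\mu)\coloneqq\min_i\max_j\|(\Sigma_i-\Sigma_j)_+\|_F^2\in[0,d].
\end{equation}
It vanishes exactly when the prior has a flattest class, that is, an index $i$ with $\Sigma_i\preceq\Sigma_j$ for all $j$.

\subsection{Learning the denoiser by marginal matching}

The first theorem applies to any fitted model with independent noise, however it was trained. The fitted prior need not be a Gaussian mixture.

\begin{theorem}[Stability]\label{thm:upper}
Let $\mu$ satisfy Assumption~\ref{as:prior}, let $\nu,\tilde\nu$ satisfy Assumption~\ref{as:noise}, and let $\tilde\mu$ be a law whose coordinates have second moments at most $2$. Suppose that
\[
\|\mu-\tilde\mu\|\le\varepsilon,\qquad\|\mu*\nu-\tilde\mu*\tilde\nu\|\le\varepsilon,\qquad 0<\varepsilon\le1.
\]
Then, for all $T\ge1$ and all measurable $f:\R^d\to[-T,T]^d$,
\begin{equation}\label{eq:transfer}
|\bar R(f)-\tilde{\bar R}(f)|\le T^2e^{C(1+k)}\varepsilon^c.
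\end{equation}
Moreover, the Bayes denoiser of the fitted model, clipped coordinatewise at $T=\log(e/\varepsilon)$, has true excess risk at most $e^{C(1+k)}\varepsilon^c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:upper}.
\end{proof}

When $k=0$, every class equals the flattest class plus an independent Gaussian. Each such Gaussian adds energy of order $d$, so a Neumann series that undoes the mixing can be stopped after boundedly many terms. When $k>0$, we first add Gaussian noise to restore the ordering, and then remove it by analytic continuation. The removal costs $e^{Ck}$.

\subsection{A matching lower bound for every prior}

The next theorem shows that this cost belongs to the problem.

\begin{theorem}[Indistinguishable noise laws]\label{thm:lower}
Let $\mu$ satisfy Assumption~\ref{as:prior}, with $d\ge C$ and $k\ge C\log d\log\log d$. There are centered finite Gaussian mixtures $\nu_+,\nu_-$ satisfying Assumption~\ref{as:noise} such that:
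\begin{enumerate}[label=(\roman*)]
\item $\|\mu*\nu_+-\mu*\nu_-\|\le e^{-ck}$;
\item every measurable $f$ satisfies $\Ex_+(f)+\Ex_-(f)\ge c$, where $\Ex_\pm$ is the excess risk under $(\mu,\nu_\pm)$;
\item one pair $(X,Y)$ identifies the noise law with error probability at most $1/\log d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

The noise imitates one of two image classes. It also carries a coded bit that names the imitated class, and the two noise laws use opposite naming conventions. If the signal belongs to the other of these two classes, the bit can be read from $Y$, and it tells the denoiser which texture to keep. Exchanging the two textures reverses the convention without changing $Y$, so these observations say nothing about which convention holds. For every other combination of classes, the variance of the sum is too large on some subspace, and the bit is erased.

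To express the two theorems as a sample complexity, we separate the cost of unpairing from the size of the noise model. Let $n_\mu(\delta,h)$ be the least $n$ with the following property. For each family $\mathcal V$ of at most $h$ laws satisfying Assumption~\ref{as:noise}, some learner that knows $\mu$ and $\mathcal V$ and sees $n$ noisy samples achieves $\Ex\le\delta$ with probability at least $3/4$, for every $\nu\in\mathcal V$. For a noise generator, $\log h$ is proportional to the number of bits in its weights.

\begin{corollary}[Sample complexity]\label{cor:samples}
Under Assumption~\ref{as:prior}, for $h\ge2$ and $0<\delta\le\frac12$,
\[
n_\mu(\delta,h)\le e^{C(1+k)}\delta^{-C}\log h .
\]
The same bound holds for unknown $\mu$, given $e^{C(1+k)}\delta^{-C}d^2\log(ed)$ clean samples. Under the hypotheses of Theorem~\ref{thm:lower} and for $\delta\le c$,
\[
n_\mu(\delta,h)\ge e^{ck}.
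\]
With known $\mu$ and paired data, $\delta^{-C}\log h$ samples suffice for every $k$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:samples}.
\end{proof}

Thus $\log n_\mu(\delta,h)\asymp k$ in the range of Theorem~\ref{thm:lower}, for fixed $h$ and fixed small $\delta$. The lower bound lets the learner know $\mu$, so further clean data cannot help.

\begin{remark}[Stationary textures]
Fix positive weights and distinct continuous power spectra $0<s_1,\dots,s_m\le1$ on the torus. Let $\Sigma_j$ be the corresponding circulant covariances on a square grid of $d$ pixels. For large $d$, Assumption~\ref{as:prior} holds with a fixed $\eta$, and
\[
k/d\longrightarrow\min_i\max_j\int(s_i-s_j)_+^2,
\]
where the integral is with respect to normalized Haar measure. There are exactly two cases. If one spectrum lies below all the others, as in a finite scale mixture, then $k=0$ and $n_\mu(\delta,h)$ is bounded in $d$. Otherwise, as for a mixture of differently oriented textures of equal energy, $n_\mu(\delta,h)=e^{\Theta(d)}$ for small $\delta$. This supports the practice of learning noise from flat patches~\cite{gcbd}: in this model, a flattest class is both necessary and sufficient for a dimension-free guarantee.
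\end{remark}

\section{The role of depth and the weak-coupling bias}\label{sec:depth}

We now drop Assumptions~\ref{as:prior} and~\ref{as:noise} and restrict the denoiser instead. Let $\mathcal P_K$ be the set of laws of vectors $U$ with $\E\exp(|\ip vU|/K)\le2$ for all unit $v$. Let $\mathcal F_B$ consist of the two-layer networks, of any width,
\[
f(y)=\sum_ia_i(\ip{w_i}y-b_i)_+,\qquad a_i\in\R^d,\quad|w_i|=1,\quad\sum_i|a_i|(1+|b_i|/K)\le B.
\]
We compare marginals in the weak metric $\mathsf d(P,Q)=\sup_t|\hat P(t)-\hat Q(t)|/(1+K|t|)$.

\begin{theorem}[Two layers]\label{thm:two}
Let $\mu,\nu,\tilde\mu,\tilde\nu\in\mathcal P_K$, with $\mathsf d(\mu,\tilde\mu)\le\varepsilon$ and $\mathsf d(\mu*\nu,\tilde\mu*\tilde\nu)\le\varepsilon$ for some $\varepsilon\in(0,2]$. Then
\[
\sup_{f\in\mathcal F_B}|\bar R(f)-\tilde{\bar R}(f)|\le\frac{CK^2(B+B^2)}d\,\varepsilon\log^3\frac{2e}\varepsilon .
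\]
Consequently, from $n$ clean and $n$ noisy unpaired samples, a learner that knows only $K$ and $B$ can output $\hat f\in\mathcal F_B$ with
\[
\E R(\hat f)-\inf_{\mathcal F_B}R\le CK^2(B+B^2)\frac{\log^3(en)}{\sqrt{dn}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:two}.
\end{proof}

No lower bound on $|\hat\mu|$ and no finite noise family is needed here. One more layer changes the answer. For even $d$, put
\[
\Gamma=\operatorname{diag}(I_{d/2},-I_{d/2}),\qquad\Sigma_1=\tfrac12(I+0.9\,\Gamma),\quad\Sigma_2=\tfrac12(I-0.9\,\Gamma),\qquad\mu_*=\tfrac12(G_{\Sigma_1}+G_{\Sigma_2}).
\]

\begin{theorem}[Three layers]\label{thm:three}
For even $d\ge C$, there are centered noise laws $\nu_\pm\in\mathcal P_{C\sqrt{\log d}}$ and ReLU networks $f_\pm$ with two hidden layers, at most $d^C$ units and weights at most $d^C$, such that, under the prior $\mu_*$,
\[
R_+(f_+)\le\tfrac15,\qquad R_-(f_-)\le\tfrac15 .
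\]
Yet every learner that knows $\mu_*$ and sees $n$ noisy samples has expected risk at least $\frac14(1-ne^{-cd})$ under one of the two laws, whatever the form of its output.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:three}.
\end{proof}

Finally, consider the weak coupling of~\cite{luddif}. With no added perturbation ($S=0$ in their notation) and exact variance alignment, its proxy posterior is the posterior for the noise $G_{\sigma_\Xi^2I}$, where $\sigma_\Xi^2=\E|\Xi|^2/d$. Let $f^{\rm weak}$ be its mean. The error term that remains in~\cite[Theorem 4.5]{luddif} is governed by the non-Gaussianity $D_{\rm KL}(\nu\,\|\,G_{\sigma_\Xi^2I})$.

\begin{corollary}[The weak-coupling bias is nearly unavoidable]\label{cor:weak}
Consider the models with $|X|\le\sqrt d$ and centered independent noise of non-Gaussianity at most $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item In every such model, $\Ex(f^{\rm weak})\le2\kappa$.
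\item Let $n\ge2$ and $1/n\le\kappa\le1$. There are two such models, with a common prior and $d\le C\log n$, such that every learner that knows the prior and sees $n$ noisy samples has expected excess risk at least $c\kappa/\log n$ in one of them.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:weak}.
\end{proof}

\section{Conclusion and Future Work}

For the Gaussian mixtures of Assumption~\ref{as:prior}, the crossing index determines the exponential cost of replacing pairs by marginals. The cost is absent when the prior has a flattest class, and two-layer denoisers of polynomial norm do not incur it.

The results have several limitations. The lower bound does not cover $k<C\log d\log\log d$. The constants and the H\"older exponent are not optimized, and they deteriorate as $\eta\to0$. The learners are not claimed to run in polynomial time. The hard noise laws are worst-case constructions: they show that a guarantee needs assumptions which exclude them, and they are not models of camera noise. Finally, the upper bounds require independent noise. It would be useful to find an analogue of~\eqref{eq:k} for non-Gaussian classes and for structured signal-dependent noise.

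\begin{thebibliography}{99}\small
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{luddif} C.~Bao, Y.~Dang, C.~Duan, Y.~Jiao, and D.~Sun. Diffusion based unpaired data learning for inverse problems. arXiv:2609.01370, 2026.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{begi} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, 2025/1442.
\bibitem{cao} S.~Cao et al. When unpaired sets support shared-corruption calibration: Moment geometry and two-sample precision. arXiv:2609.26209, 2026.
\bibitem{gcbd} J.~Chen, J.~Chen, H.~Chao, and M.~Yang. Image blind denoising with generative adversarial network based noise modeling. In \emph{CVPR}, 2018.
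\bibitem{devroye} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
\bibitem{fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.
\bibitem{hikr} S.~Halevi, Y.~Ishai, E.~Kushilevitz, and T.~Rabin. Additive randomized encodings and their applications. In \emph{CRYPTO}, 2023.
\bibitem{hayashi} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory}, 52:1562--1575, 2006.
\bibitem{c2n} G.~Jang, W.~Lee, S.~Son, and K.~M. Lee. C2N: Practical generative noise modeling for real-world denoising. In \emph{ICCV}, 2021.
\bibitem{jiangzhang} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37:1647--1684, 2009.
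\bibitem{johannes} J.~Johannes. Deconvolution with unknown error distribution. \emph{Ann. Statist.}, 37:2301--2323, 2009.
\bibitem{leung} S.~K. Leung-Yan-Cheong and M.~E. Hellman. The Gaussian wire-tap channel. \emph{IEEE Trans. Inform. Theory}, 24:451--456, 1978.
\bibitem{meanti} G.~Meanti, T.~Ryckeboer, M.~Arbel, and J.~Mairal. Unsupervised imaging inverse problems with diffusion distribution matching. In \emph{ICCV}, 2025.
\bibitem{parkinson} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.
\bibitem{portilla} J.~Portilla, V.~Strela, M.~J. Wainwright, and E.~P. Simoncelli. Image denoising using scale mixtures of Gaussians in the wavelet domain. \emph{IEEE Trans. Image Process.}, 12:1338--1351, 2003.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
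\bibitem{raphan} M.~Raphan and E.~P. Simoncelli. Least squares estimation without priors or supervision. \emph{Neural Comput.}, 23:374--420, 2011.
\bibitem{ryckeboer} T.~Ryckeboer, G.~Meanti, and J.~Mairal. Reconstruction-aware distribution matching for inverse problems with unpaired data. arXiv:2610.06297, 2026.
\bibitem{saha} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.}, 48:738--762, 2020.
\bibitem{torres} S.~Torres. Tweedie calculus. arXiv:2604.14486, 2026.
\bibitem{vashistha} R.~Vashistha, A.~Sarkar, and A.~Farahi. Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907, 2026.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{deflow} V.~Wolf, A.~Lugmayr, M.~Danelljan, L.~Van Gool, and R.~Timofte. DeFlow: Learning complex image degradations from unpaired data with conditional flows. In \emph{CVPR}, 2021.
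\bibitem{wyner} A.~D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 54:1355--1387, 1975.
\bibitem{yu} G.~Yu, G.~Sapiro, and S.~Mallat. Solving inverse problems with piecewise linear estimators: From Gaussian mixture models to structured sparsity. \emph{IEEE Trans. Image Process.}, 21:2481--2499, 2012.
\bibitem{ludvae} D.~Zheng, X.~Zhang, K.~Ma, and C.~Bao. Learn from unpaired data for image restoration: A variational Bayes approach. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 45:5889--5903, 2023.
\bibitem{zoran} D.~Zoran and Y.~Weiss. From learning models of natural image patches to whole image restoration. In \emph{ICCV}, 2011.
\bibitem{ludmsr} Y.~Zou, H.~Zhang, Z.~Shen, and C.~Bao. Unpaired joint distribution modeling via multi-scale image representations. arXiv:2607.08198, 2026.
\end{thebibliography}

\appendix
\section{Theoretical details}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

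The following lemma passes from densities to first moments with no loss in the dimension.

\begin{lemma}\label{lem:stein}
Let $0\prec\Sigma\preceq I$, $\|\rho\|\le2$ and $b=\Sigma e_l$. Then $(x_lG_\Sigma)*\rho=-\partial_b(G_\Sigma*\rho)$, and this function has norm at most $4\|G_\Sigma*\rho\|^{1/2}$.
\end{lemma}
\begin{proof}
We have $\partial_bG_\Sigma=-x_lG_\Sigma$ and $\partial_b^2G_\Sigma=(x_l^2-\Sigma_{ll})G_\Sigma$. Hence $u=G_\Sigma*\rho$ satisfies $\|\partial_b^2u\|\le4$. Taylor's formula gives $\|\partial_bu\|\le2\|u\|/s+2s$ for all $s>0$. Minimize over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\rho=\nu-\tilde\nu$ and $u_j=G_{\Sigma_j}*\rho$. Then $\|\mu*\rho\|\le2\varepsilon$. Steps 1--3 show that
\begin{equation}\label{eq:classwise}
\|u_j\|\le e^{C(1+k)}\varepsilon^c\qquad\text{for every }j.
\end{equation}
This is immediate if $m=1$, so let $m\ge2$. Define
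\[
r=2+\sqrt{2/\eta},\qquad J=\lceil8r^2/\eta\rceil,\qquad c_0=(\eta/J)^2 .
\]

\noindent\textbf{Step 1. A bound that depends on the dimension.}
Since $\hat\mu(t)\ge e^{-|t|^2/2}$,
\[
|\hat\rho(t)|\le2\min\{1,\varepsilon e^{|t|^2/2}\}\le2\varepsilon^{\eta/2}e^{\eta|t|^2/4}.
\]
Thus $|\hat u_j(t)|\le2\varepsilon^{\eta/2}e^{-\eta|t|^2/4}$ and $\|u_j\|_\infty\le C^d\varepsilon^{\eta/2}$. Assumption~\ref{as:noise} gives $\int|u_j|e^{\eta|y|^2/2}\le C^d$. By the Cauchy--Schwarz inequality,
\[
\|u_j\|\le\|u_j\|_\infty^{1/2}\Big(\int|u_j|e^{\eta|y|^2/2}\Big)^{1/2}\Big(\int e^{-\eta|y|^2/2}\Big)^{1/2}\le e^{C_1d}\varepsilon^{\eta/4}.
\]
This proves~\eqref{eq:classwise} if $k\ge c_0d$ or if $\varepsilon\le e^{-8C_1d/\eta}$. From now on assume that neither holds.

\medskip\noindent\textbf{Step 2. Undoing the mixture after smoothing.}
Let $i=1$ attain the minimum in~\eqref{eq:k}, and set $\Psi=\sum_j(\Sigma_1-\Sigma_j)_+$. Then
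\[
\|\Psi\|_{\rm op}\le m,\qquad\|\Psi\|_F\le m\sqrt k,\qquad\tr(J\Psi)\le Jm\sqrt{kd}\le d .
\]
For $j\ge2$ let $\Delta_j=\Sigma_j-\Sigma_1+\Psi\succeq(\Sigma_j-\Sigma_1)_+$. Since $(\Sigma_j-\Sigma_1)_+\preceq I$,
\[
\tr\Delta_j\ge\|(\Sigma_j-\Sigma_1)_+\|_F^2\ge\eta d-k\ge\eta d/2 .
\]
Let $A=\sum_{j\ge2}(\pi_j/\pi_1)G_{\Delta_j}$, so that $\|A\|\le1/\eta$ and $G_\Psi*\mu*\rho=\pi_1(G_\Psi+A)*u_1$. Convolve this identity with $\sum_{i=0}^{J-1}G_{(J-1-i)\Psi}*(-A)^{*i}$. The sum telescopes, and we obtain
\begin{equation}\label{eq:neumann}
\big\|G_{J\Psi}*u_1-(-A)^{*J}*u_1\big\|\le2J\eta^{-J}\varepsilon .
\end{equation}

The two terms on the left live on almost disjoint sets. Let $\mathcal B$ be the centered ball of radius $r\sqrt d$. The first term is $G_{\Sigma_1+J\Psi}*\rho$, and this covariance has trace at most $2d$ and operator norm at most $C$. Also $\mathbb P(|\Xi|^2>2d/\eta)\le e^{-d}$ under both $\nu$ and $\tilde\nu$. By (T1), the first term has variation at most $Ce^{-cd}$ outside $\mathcal B$.

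The measure $A^{*J}$ is a positive combination, of total weight at most $\eta^{-J}$, of Gaussians $G_\Delta$ with $\tr\Delta\ge J\eta d/2\ge4r^2d$ and $\|\Delta\|_{\rm op}\le C$. By (T1), it gives mass at most $Ce^{-cd}$ to every translate of $\mathcal B$. So the second term has variation at most $Ce^{-cd}$ inside $\mathcal B$.

Restricting~\eqref{eq:neumann} to $\mathcal B$ now gives $\|G_{\Sigma_1+J\Psi}*\rho\|\le C(\varepsilon+e^{-cd})\le C\varepsilon^c$, where we used $\varepsilon>e^{-8C_1d/\eta}$. For real $z\ge J+1$ and every $j$, we have $\Sigma_j+z\Psi\succeq\Sigma_1+J\Psi$. Therefore
\begin{equation}\label{eq:segment}
\|G_{\Sigma_j+z\Psi}*\rho\|\le C\varepsilon^c,\qquad z\in[J+1,J+2].
\end{equation}

\noindent\textbf{Step 3. Removing the smoothing.}
Let $\Omega=\{-\eta^2/2<\operatorname{Re}z<J+3,\ |\operatorname{Im}z|<1\}$. For $z\in\Omega$, the matrix $\Sigma=\Sigma_j+(\operatorname{Re}z)\Psi$ satisfies $\Sigma\succeq\eta I/2$. Hence the complex Gaussian $G_{\Sigma_j+z\Psi}$, whose Fourier transform is $\exp(-t^\top(\Sigma_j+z\Psi)t/2)$, is a holomorphic $L^1$-valued function on $\Omega$.

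In one dimension, the Gaussian with complex variance $s$ has norm $(|s|/\operatorname{Re}s)^{1/2}$. Let $\lambda_l$ be the eigenvalues of $\Sigma^{-1/2}\Psi\Sigma^{-1/2}$. A real linear change of variables gives
\[
\|G_{\Sigma_j+z\Psi}\|=\prod_l\big(1+(\operatorname{Im}z)^2\lambda_l^2\big)^{1/4}\le\exp\big(\|\Psi\|_F^2/\eta^2\big)\le e^{Ck}.
\]
For a test function with $|\phi|\le1$, the function $F(z)=\int\phi\cdot(G_{\Sigma_j+z\Psi}*\rho)$ is holomorphic and bounded by $2e^{Ck}$ on $\Omega$. By~\eqref{eq:segment} and (T2), $|F(0)|\le(C\varepsilon^c)^{\omega}(2e^{Ck})^{1-\omega}$, where $\omega>0$ depends only on $\eta$. Taking the supremum over $\phi$ proves~\eqref{eq:classwise}.

\medskip\noindent\textbf{Step 4. The risk.}
By Lemma~\ref{lem:stein} and the Cauchy--Schwarz inequality,
\[
\|q_l-\tilde q_l\|\le\|(x_l\mu)*\rho\|+\|x_l(\mu-\tilde\mu)\|\le4\max_j\|u_j\|^{1/2}+\sqrt{3\varepsilon}.
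\]
Together with~\eqref{eq:risk} and~\eqref{eq:classwise}, this gives~\eqref{eq:transfer}.

The clipped Bayes denoiser of the fitted model minimizes $\tilde R$ among maps into $[-T,T]^d$. Its true risk therefore exceeds that of the clipped $f^*$ by at most $2T^2e^{C(1+k)}\varepsilon^c$. By Jensen's inequality, the clipped $f^*$ has excess risk at most $\max_l\E(|X_l|-T)_+^2\le Ce^{-T^2/2}$. Take $T=\log(e/\varepsilon)$, and absorb $T^2$ by adjusting $c$ and $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We need a wiretap code with explicit dependence on the variance gap and with a decoder made of linear thresholds. A \emph{code} in $\R^\ell$ is a list of $2M$ entries $w_{b,i}\in\R^\ell$, with labels $b\in\{\pm1\}$ and $1\le i\le M$, together with a threshold $t\ge0$. Define
\[
s_w(y)=\ip wy-\tfrac12|w|^2-t,\qquad\mathcal C_w=\{y:\ s_w(y)\ge1,\ s_{w'}(y)\le0\text{ for all other entries }w'\}.
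\]
The cells $\mathcal C_w$ are convex and disjoint. The \emph{signed measure} of the code is $\omega=\frac1{2M}\sum_{b,i}b\,\delta_{w_{b,i}}$.

\begin{lemma}[Wiretap code]\label{lem:code}
Let $a,g\in(0,1]$ and $\ell\ge1$. There is a code with $M\le2^\ell$ and $|w_{b,i}|\le2a\sqrt\ell$ such that, for a uniform entry $w$ and an independent $Z\sim G_I$,
\[
\mathbb P(w+Z\notin\mathcal C_w)\le Ce^{-cg^2\ell},\qquad\|G_{(1+g)I}*\omega\|\le Ce^{-cg^2\ell}.
\]
The constants depend only on $a$.
\end{lemma}
\begin{proof}
Put $P=a^2$, $\delta=Pg/128$, $t=(P/2-\delta)\ell$ and $M=\lceil(1+P)^{\ell/2}e^{-Pg\ell/32}\rceil$. The number inside the ceiling is at least $1$. Draw the entries independently from $G_{PI}$.

\emph{Decoding.} Let $y=w+Z$. Both $\ip wy-|w|^2/2$ and $P|y|^2/(2+2P)$ are sums of $\ell$ independent subexponential terms, with total mean $P\ell/2$. By Bernstein's inequality, outside an event of probability $Ce^{-cg^2\ell}$ we have $s_w(y)\ge1$ and $P|y|^2/(2+2P)\le(P/2+\delta)\ell$. For such $y$ and any other entry $w'$,
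\[
\mathbb P\big(s_{w'}(y)>0\mid y\big)\le\E\big[e^{s_{w'}(y)}\mid y\big]=(1+P)^{-\ell/2}\exp\Big(\frac{P|y|^2}{2+2P}-t\Big)\le(1+P)^{-\ell/2}e^{2\delta\ell}.
\]
The sum over $w'$ is at most $4e^{-Pg\ell/64}$.

\emph{Secrecy.} Let $\gamma$ be the density of $G_{(1+g)I}$ and let $r=1+g/2$. For fixed $y$, the variables $\xi_i=\gamma(y-w_{1,i})-\gamma(y-w_{-1,i})$ are independent and symmetric. Hence
\[
\E\Big|\sum_i\xi_i\Big|\le\E\Big(\sum_i\xi_i^2\Big)^{1/2}\le\Big(\sum_i\E|\xi_i|^r\Big)^{1/r}\le\big(2M\,\E\gamma(y-w)^r\big)^{1/r}.
\]
A Gaussian integral gives
\[
\int\big(\E\gamma(y-w)^r\big)^{1/r}\,\mathrm dy=\Big(1+\frac{rP}{1+g}\Big)^{(1-1/r)\ell/2}.
\]
Now $1+rP/(1+g)\le(1+P)e^{-Pg/8}$ and $1-1/r\ge g/3$. It follows that $\E\|\gamma*\omega\|\le e^{-Pg^2\ell/96}$.

\emph{Choice of the code.} The expected fraction of entries longer than $2a\sqrt\ell$ is at most $e^{-c\ell}$. Fix a realization for which the sum of this fraction, the decoding error and $\|\gamma*\omega\|$ is at most its expectation. Replace the long entries by $0$. Since $s_0=-t\le0$, the cells of the remaining entries can only grow. Both bounds thus increase by at most twice the fraction replaced.
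\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1. Two minimal classes.}
Let $D(i,j)=\|(\Sigma_i-\Sigma_j)_+\|_F$. This is the distance from $\Sigma_i-\Sigma_j$ to the cone of negative semidefinite matrices, so $D$ satisfies the triangle inequality. For $i\ne j$, draw an edge $i\to j$ if $D(i,j)<m^{-1}\sqrt{\eta k/2}$.

Two distinct vertices $i,j$ on a directed cycle would satisfy $\|\Sigma_i-\Sigma_j\|_F^2=D(i,j)^2+D(j,i)^2<\eta k\le\eta d$. So the graph is acyclic. If only one vertex $i$ had no incoming edge, every $j$ would be reachable from $i$. Then $\max_jD(i,j)^2<k$, contradicting~\eqref{eq:k}. Hence two vertices, which we call $1$ and $2$, have no incoming edge:
\begin{equation}\label{eq:sources}
\|(\Sigma_j-\Sigma_i)_+\|_F^2\ge ck\qquad\text{for }i\in\{1,2\}\text{ and all }j\ne i .
\end{equation}

\noindent\textbf{Step 2. Subspaces for the codes.}
Put $H=\Sigma_1+\Sigma_2$. Consider pairs $\alpha=(j,i)$, where $j\le m$ is a signal class and $i\in\{1,2\}$ is a noise class. Call $(1,2)$ and $(2,1)$ \emph{open}, and call the other $N=2m-2\ge2$ pairs \emph{hidden}. For a hidden pair,
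\[
H^{-1/2}(\Sigma_j+\Sigma_i)H^{-1/2}=I+A_\alpha,\qquad A_\alpha=H^{-1/2}(\Sigma_j-\Sigma_{3-i})H^{-1/2},\qquad j\ne3-i .
\]
Let $\lambda_{\alpha,1}\ge\lambda_{\alpha,2}\ge\cdots$ be the eigenvalues of $A_\alpha$ clipped to $[0,1]$, with $\lambda_{\alpha,l}=0$ for $l>d$. Since $H\preceq2I$, the min--max principle shows that $\lambda_{\alpha,l}$ is at least half the $l$th eigenvalue of $(\Sigma_j-\Sigma_{3-i})_+$. Set $g_{\alpha,s}=\lambda_{\alpha,N2^{s+1}}$ for integers $s\ge0$. By~\eqref{eq:sources},
\[
ck\le\sum_l\lambda_{\alpha,l}^2\le2N+2N\sum_s2^sg_{\alpha,s}^2 .
\]
As $k$ is large, the last sum is at least $c_1k$. It has at most $\log_2d$ nonzero terms. Keep only the indices $(\alpha,s)$ satisfying the first inequality below; the second then holds for each hidden $\alpha$:
\begin{equation}\label{eq:kept}
2^sg_{\alpha,s}^2\ge\frac{c_1k}{2\log_2d},\qquad\sum_{s\text{ kept}}2^sg_{\alpha,s}^2\ge\frac{c_1k}2 .
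\end{equation}

For the kept indices, in order of increasing $s$, choose mutually orthogonal subspaces $V_{\alpha,s}$ of dimension $2^s$, with $V_{\alpha,s}$ inside the span of the top $N2^{s+1}$ eigenvectors of $A_\alpha$. This is possible because all subspaces of level at most $s$ have total dimension less than $N2^{s+1}$. Let $\Pi_{\alpha,s}$ be the orthogonal projections. For each $u>0$, the subspaces $V_{\alpha,s}$ with $1+g_{\alpha,s}\ge u$ lie in the spectral subspace of $I+A_\alpha$ for $[u,\infty)$. Integrating the corresponding inequality between projections over $u>0$ gives
\begin{equation}\label{eq:dominate}
\sum_{s\text{ kept}}(1+g_{\alpha,s})\Pi_{\alpha,s}\preceq I+A_\alpha .
\end{equation}

\noindent\textbf{Step 3. The noise laws.}
Place in each $V_{\alpha,s}$ a code from Lemma~\ref{lem:code} with $a=1$ and $g=g_{\alpha,s}$. A \emph{message} consists of one entry from each code. Its \emph{parity} $\zeta$ is the product of the labels, and its \emph{word} $W$ is $H^{1/2}$ times the sum of the entries. Thus $|W|^2\le8d$. For a uniform message, let $\bar\omega=\E\delta_W$ and $\omega^\circ=\E[\zeta\delta_W]$. Given the parity $\zeta$, the word has law $\bar\omega+\zeta\omega^\circ$. Each single entry is still uniform given $\zeta$, because there are at least two codes.

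To decode $y$, project $H^{-1/2}y$ onto each $V_{\alpha,s}$ and look up its cell. This gives a word $\hat W(y)$ and a parity $\hat\zeta(y)\in\{\pm1\}$, defined arbitrarily if some lookup fails. Let $S\sim G_H$ be independent of the message. By~\eqref{eq:kept} and the assumption on $k$, the probability that some projection of $H^{-1/2}(W+S)$ misses the correct cell is at most
\begin{equation}\label{eq:error}
C(\log d)\,e^{-ck/\log d}\le(\log d)^{-2}.
\end{equation}
The same holds conditionally on $\zeta$.

Let $\chi_1=1$, $\chi_2=-1$ and $\theta\in\{\pm1\}$. Draw $\iota\in\{1,2\}$ with probability $\pi_\iota/(\pi_1+\pi_2)$. Given $\iota$, draw independently $X'\sim G_{\Sigma_\iota}$ and a uniform message of parity $\theta\chi_\iota$. Let $\nu_\theta$ be the law of $\Xi=X'+W$. Then
\begin{equation}\label{eq:diff}
\nu_+-\nu_-=\frac2{\pi_1+\pi_2}\sum_{i=1}^2\chi_i\pi_i\,G_{\Sigma_i}*\omega^\circ .
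\end{equation}
The mean $\E W$ does not depend on $\theta$. Subtracting it centers both laws and affects none of (i)--(iii), so we ignore this shift below. Assumption~\ref{as:noise} holds because
\[
\E e^{\eta|\Xi-\E W|^2}\le e^{64\eta d}(1-4\eta)^{-d/2}\le e^d .
\]

\noindent\textbf{Step 4. The marginals.}
After applying $H^{-1/2}$, the measure $\omega^\circ$ is the convolution of the signed measures of the codes, each of norm at most $1$. For a hidden pair $\alpha=(j,i)$, inequality~\eqref{eq:dominate} shows that $G_{I+A_\alpha}$ is the convolution of all the $G_{(1+g_{\alpha,s})\Pi_{\alpha,s}}$ and one further Gaussian. By Lemma~\ref{lem:code} and~\eqref{eq:kept},
\begin{equation}\label{eq:hidden}
\|G_{\Sigma_j+\Sigma_i}*\omega^\circ\|\le\prod_{s\text{ kept}}C\exp(-c2^sg_{\alpha,s}^2)\le e^{-ck}.
\end{equation}
Here each kept exponent is large enough to absorb its factor $C$. Now convolve~\eqref{eq:diff} with $\mu$. The two open pairs contribute opposite multiples of $G_H*\omega^\circ$ and cancel exactly. The hidden pairs are bounded by~\eqref{eq:hidden}. This proves (i).

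\medskip\noindent\textbf{Step 5. The denoisers.}
Convolve~\eqref{eq:diff} with $x_l\mu$ instead. By Lemma~\ref{lem:stein} and~\eqref{eq:hidden}, the hidden pairs contribute at most $Ce^{-ck}$ in norm. The open pairs no longer cancel. They contribute
\[
\frac{2\pi_1\pi_2}{\pi_1+\pi_2}\,\partial_{b_l}(G_H*\omega^\circ),\qquad b_l=(\Sigma_1-\Sigma_2)e_l .
\]
Test this against $\phi(y)=-\hat\zeta(y)\operatorname{sign}\ip{b_l}{H^{-1}(y-\hat W(y))}$. For a uniform message and an independent $S\sim G_H$, inequality~\eqref{eq:error} and Cauchy--Schwarz give
\[
\|\partial_{b_l}(G_H*\omega^\circ)\|\ge-\E\big[\zeta\,\ip{b_l}{H^{-1}S}\,\phi(W+S)\big]\ge|H^{-1/2}b_l|\Big(\sqrt{2/\pi}-\frac2{\log d}\Big)\ge\frac{|b_l|}2 .
\]
Since $|b_l|\le1$, we have $\sum_l|b_l|\ge\|\Sigma_1-\Sigma_2\|_F^2\ge\eta d$. Hence
\begin{equation}\label{eq:numerators}
\frac1d\sum_l\|q_{+,l}-q_{-,l}\|\ge\frac{\eta^2}2-Ce^{-ck}\ge\frac{\eta^2}4 .
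\end{equation}

Given $f$, let $r_{\theta,l}$ be the $L^2(p_\theta)$ norm of $f_l-f^*_{\theta,l}$, so that $\Ex_\theta(f)=d^{-1}\sum_lr_{\theta,l}^2$. We may assume that these are finite. Then $\|q_{\theta,l}-f_lp_\theta\|\le r_{\theta,l}$ and $\|f_l\|_{L^2(p_\theta)}\le1+r_{\theta,l}$. By Cauchy--Schwarz,
\[
\|q_{+,l}-q_{-,l}\|\le r_{+,l}+r_{-,l}+(2+r_{+,l}+r_{-,l})\,\|p_+-p_-\|^{1/2}.
\]
Averaging over $l$ and using (i) and~\eqref{eq:numerators} proves (ii).

\medskip\noindent\textbf{Step 6. One pair.}
A pair reveals $\Xi=W+X'$. Given $\iota$, let $X''\sim G_{\Sigma_{3-\iota}}$ be independent of everything else. Each of $X'\pm X''$ has law $G_H$ and is independent of the message, and $\Xi$ is the midpoint of $W+X'\pm X''$. The cells are convex, so by~\eqref{eq:error} decoding $\Xi$ fails with probability at most $2(\log d)^{-2}$. This recovers $\zeta$ and $X'$.

Under Assumption~\ref{as:prior}, the Hellinger affinity of $G_{\Sigma_1}$ and $G_{\Sigma_2}$ is at most $\exp(-c\|\Sigma_1-\Sigma_2\|_F^2)\le e^{-cd}$. So the likelihood ratio test recovers $\iota$ from $X'$ with error at most $e^{-cd}$. Finally $\theta=\zeta\chi_\iota$, which proves (iii).
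\end{proof}

\subsection{Proof of Corollary~\ref{cor:samples}}\label{pf:samples}

Choose $\varepsilon$ so that the excess risk bound of Theorem~\ref{thm:upper} equals $\delta$. Apply (T3) and Markov's inequality to the candidates $\mu*\nu$, $\nu\in\mathcal V$. Then $C\varepsilon^{-2}\log h$ noisy samples suffice.

The priors of Assumption~\ref{as:prior} have a $c\varepsilon$-net in $\|\cdot\|$ of log-cardinality at most $Cd^2\log(ed/\varepsilon)$, obtained by discretizing the weights and the matrix entries. If $\mu$ is unknown, first select $\tilde\mu$ from this net by (T3), and then use the candidates $\tilde\mu*\nu$.

With pairs the noise is observed. The estimate (T3), applied with respect to a common dominating measure, gives $\|\nu-\tilde\nu\|\le\varepsilon$ from $C\varepsilon^{-2}\log h$ samples. Then $\|u_j\|\le\varepsilon$, and Step 4 of Appendix~\ref{pf:upper} applies with no dependence on $k$.

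For the lower bound take $\mathcal V=\{\nu_+,\nu_-\}$. By Theorem~\ref{thm:lower}(ii), for small $\delta$ the events $\{\Ex_+\le\delta\}$ and $\{\Ex_-\le\delta\}$ are disjoint. A successful learner therefore forces $1\le\|p_+^{\otimes n}-p_-^{\otimes n}\|\le ne^{-ck}$.\qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{pf:two}

\begin{lemma}\label{lem:factor}
Let $\varphi,\psi$ be holomorphic near the closed unit disc. Suppose that $|\varphi|,|\psi|\le1$ and $|\varphi\psi|\le\delta$ on that disc, where $0<\delta\le1$. Then $|\varphi'(0)\psi(0)|\le2\delta\log(e/\delta)$.
\end{lemma}
\begin{proof}
We may assume $\varphi\not\equiv0$. Write $\varphi=\beta\varphi_0$, where $\beta$ is a finite Blaschke product and $\varphi_0$ has no zeros in the open disc. By the maximum principle, $|\varphi_0|\le1$ and $|\varphi_0\psi|\le\delta$. Put $x=|\varphi_0(0)|$. The function $-\log\varphi_0$ has nonnegative real part, so Carath\'eodory's inequality gives $|\varphi_0'(0)|\le2x\log(1/x)$. Hence $|\varphi'(0)|\le2x\log(e/x)$, while $|\psi(0)|\le\min\{1,\delta/x\}$. The product of these two bounds is largest at $x=\delta$.
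\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By scaling, take $K=1$. Put $L=\log(2e/\varepsilon)$.

\medskip\noindent\textbf{Step 1. Fourier features.}
We claim that for all $t\in\R^d$ and unit $v$,
\begin{equation}\label{eq:feature}
\big|\E\ip vXe^{i\ip tY}-\E\ip v{\tilde X}e^{i\ip t{\tilde Y}}\big|\le CL^2\min\{1,(1+|t|)\varepsilon\}.
\end{equation}
The left side is at most $C$, so we may assume that $\varepsilon_t=(2+|t|)\varepsilon\le1/e$. Let $\varphi(s)=\hat\mu(t+sv)$ and $\psi(s)=\hat\nu(t+sv)$, and define $\tilde\varphi,\tilde\psi$ likewise. These functions are holomorphic and bounded by $2$ in the unit disc. On its real diameter, $|\varphi-\tilde\varphi|\le\varepsilon_t$ and $|\varphi(\psi-\tilde\psi)|\le2\varepsilon_t$. By (T2), both are at most $8\varepsilon_t^{1-1/L}\le8e\varepsilon_t$ on the disc $|s|\le1/(2L)$.

On this smaller disc, apply Cauchy's estimate to $\varphi-\tilde\varphi$, and apply Lemma~\ref{lem:factor} to $\varphi/2$ and $(\psi-\tilde\psi)/4$. This gives
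\[
|(\varphi'-\tilde\varphi')(0)|\le C\varepsilon_tL,\qquad|\varphi'(0)(\psi-\tilde\psi)(0)|\le C\varepsilon_tL^2 .
\]
The left side of~\eqref{eq:feature} equals $|\varphi'(0)\psi(0)-\tilde\varphi'(0)\tilde\psi(0)|$, so the claim follows.

\medskip\noindent\textbf{Step 2. ReLU units.}
Let $T=C_2L$ with $C_2$ large. Let $\sigma_b$ be the continuous function that equals $(u-b)_+$ on $[-T,T]$, vanishes outside $[-2T,2T]$, and is linear on the two remaining intervals. By the exponential tails, replacing $(\ip wY-b)_+$ by $\sigma_b(\ip wY)$ changes it by at most $C(1+|b|)\varepsilon$ in $L^2$, under either model. Two integrations by parts give $|\hat\sigma_b(s)|\le C(T+|b|)\min\{T,1/(Ts^2)\}$. Therefore
\[
\int|\hat\sigma_b|\le C(T+|b|),\qquad\int|\hat\sigma_b(s)|\min\{1,(1+|s|)\varepsilon\}\,\mathrm ds\le C(T+|b|)\varepsilon .
\]
By Fourier inversion and~\eqref{eq:feature}, the expectation of $\ip vX(\ip wY-b)_+$ differs between the two models by at most $C(1+|b|)\varepsilon L^3$.

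For a product of two units, invert in both variables and use $\mathsf d(p,\tilde p)\le\varepsilon$. The expectation of $(\ip wY-b)_+(\ip{w'}Y-b')_+$ then differs by at most $C(1+|b|)(1+|b'|)\varepsilon L^2$. Expanding $d\,\bar R(f)=\E|f(Y)|^2-2\E\ip X{f(Y)}$ proves the first assertion.

\medskip\noindent\textbf{Step 3. Samples.}
Let $P_n$ be the empirical law of $n$ samples from $P\in\{\mu,\mu*\nu\}$, and let $Z_j=\sup_{|t|\le2^j}|\hat P_n(t)-\hat P(t)|$. Symmetrization and the contraction inequality give $\E Z_j\le C2^j\sqrt{d/n}$. The Efron--Stein inequality gives $\operatorname{Var}Z_j\le C/n$. Thus
\[
\E\,\mathsf d(P_n,P)\le\sup_{j\ge0}2^{1-j}\E Z_j+\sum_{j\ge0}2^{1-j}\E|Z_j-\E Z_j|\le C\sqrt{d/n}.
\]
Choose $\tilde\mu,\tilde\nu\in\mathcal P_K$ to minimize, within $n^{-1/2}$, the sum of the distances from $\tilde\mu$ and $\tilde\mu*\tilde\nu$ to the two empirical laws. The first assertion then applies with a random $\varepsilon\in[n^{-1/2},2]$ satisfying $\E\varepsilon\le C\sqrt{d/n}$. Any sufficiently accurate minimizer of $\tilde R$ over $\mathcal F_B$ satisfies the second assertion.
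\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{pf:three}

\textbf{Step 1. The noise laws.}
Here $H=I$. The hidden pairs have covariances $I\pm0.9\,\Gamma$, each equal to $1.9I$ on one half of the coordinates. Choose $\lfloor d/(2\ell)\rfloor$ disjoint coordinate blocks of length $\ell=\lceil C_3\log d\rceil$ in each half. On each block place a code from Lemma~\ref{lem:code} with $g=0.9$ and $a=10^{-4}$. For large $C_3$, both bounds of that lemma are at most $e^{-c\ell}\le d^{-2}$.

Define $\nu_\pm$ from these codes as in Step 3 of Appendix~\ref{pf:lower}. Then $|W|\le2a\sqrt d$, and decoding fails with probability at most $1/d$ for an open pair. The argument of Step 4 there gives
\[
\|p_+-p_-\|\le C\exp\big(-c\ell\lfloor d/(2\ell)\rfloor\big)\le e^{-cd}.
\]
Within either half, the blocks of $W$ are independent and have norm at most $2a\sqrt\ell$. By Hoeffding's lemma, the centered noise lies in $\mathcal P_{C\sqrt{\log d}}$. Centering only changes biases in the networks below, so we again ignore it.

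\medskip\noindent\textbf{Step 2. The lower bound.}
Put $S=X+X'$. The average $(\nu_++\nu_-)/2$ equals $\mu_**\bar\omega$. Under this law, $X$ and $X'$ are i.i.d.\ and independent of $W$. Hence $\E[X\mid S,W]=S/2$ and $\E|X-S/2|^2=d/4$. It follows that
\begin{equation}\label{eq:half}
R_+(f)+R_-(f)\ge\tfrac12\qquad\text{for every }f .
\end{equation}
Integrate this against $\min\{p_+^{\otimes n},p_-^{\otimes n}\}$, which has mass at least $1-ne^{-cd}$. This proves the lower bound.

\medskip\noindent\textbf{Step 3. The networks.}
The first hidden layer passes $y$ through and computes
\[
Q(y)=\sum\big[(s_w)_+-(s_w-1)_+\big].
\]
The sum runs over all blocks and all entries $w$ of label $-1$, and $s_w$ is evaluated on the corresponding block of $y$. There are at most $d2^\ell\le d^C$ terms. When decoding succeeds, $Q$ is an integer and $(-1)^Q=\zeta$.

Let $\Lambda$ be the $1$-Lipschitz piecewise linear function with $\Lambda(j+u)=(-1)^ju$ for $|u|\le\frac12$ and integers $0\le j\le d2^\ell$, extended by constants. The second hidden layer computes
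\[
h_l(y)=\frac d2\Big[\Lambda\Big(Q(y)+\frac{y_l}d\Big)-\Lambda\Big(Q(y)-\frac{y_l}d\Big)\Big],\qquad f_\theta(y)=\frac y2-\theta\beta\,\Gamma h(y),\qquad\beta=0.225 .
\]
Always $|h_l(y)|\le|y_l|$. Thus $h(Y)=UY$ for a diagonal matrix $U=U(Y)$ with $\|U\|_{\rm op}\le1$. For an open pair, $U=\theta\chi_\iota I$ with probability at least $1-2/d$, since it suffices that decoding succeeds and $\max_l|Y_l|\le d/2$.

Let $F=S/2-\theta\beta\,\Gamma US$, so that $|f_\theta(Y)-F|\le|W|\le2a\sqrt d$. Condition on the two classes, the message and $S$. The conditional mean of $X-S/2$ is $0$ for a hidden pair, and it is $-0.45\chi_\iota\Gamma S$ for an open pair. Open pairs have total probability $\frac12$, and $\E|S|^2=d$ for every pair. The event on which $U\ne\theta\chi_\iota I$ for an open pair contributes $o(d)$ by Cauchy--Schwarz. Hence
\begin{align*}
\E|X-F|^2&=\E|X-S/2|^2+2\theta\beta\,\E\ip{X-S/2}{\Gamma US}+\beta^2\,\E|US|^2\\
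&\le\big(\tfrac14-0.45\beta+\beta^2+o(1)\big)d=\big(0.199375+o(1)\big)d .
\end{align*}
Therefore $R_\theta(f_\theta)\le\big(\sqrt{0.199375+o(1)}+2a\big)^2\le\frac15$ for large $d$.\qed

\subsection{Proof of Corollary~\ref{cor:weak}}\label{pf:weak}

(i) The relative entropy of the true joint law with respect to the joint law with noise $G_{\sigma_\Xi^2I}$ is at most $\kappa$. By the chain rule, so is the expected relative entropy between the two posteriors. Their means differ by at most $\sqrt d$ times their distance in $\|\cdot\|$. Pinsker's inequality $\|P-Q\|^2\le2D_{\rm KL}(P\|Q)$ completes the proof.

(ii) Take $d=2\lceil C_4\log n\rceil$ with $C_4$ large, and let $\nu_\pm$ be as in Theorem~\ref{thm:three}. Let $\mu$ be $\mu_*$ conditioned on $|X|\le\sqrt d$, an event of probability at least $1-e^{-cd}$. Put
\[
\gamma=G_{I/20},\qquad\tau=\frac\kappa{10d},\qquad\nu'_\theta=(1-\tau)\gamma+\tau\nu_\theta .
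\]
Since $\Sigma_1,\Sigma_2\succeq I/20$, the law $\nu_\theta$ is the convolution of $\gamma$ with a law of second moment at most $d$. By convexity, $D_{\rm KL}(\nu'_\theta\|\gamma)\le10\tau d=\kappa$. The variance-matched Gaussian minimizes this divergence among the laws $G_{sI}$. So both models $(\mu,\nu'_\pm)$ are admissible. Their noisy marginals are within $Ce^{-cd}$ of each other.

Projecting a denoiser onto the ball of radius $\sqrt d$ does not increase its risk under $\mu$. For ball-valued denoisers, the risks under $\mu$ and $\mu_*$ differ by at most $Ce^{-cd}$. Let $R_0$ be the Bayes risk of $(\mu,\gamma)$. By~\eqref{eq:half}, the risk of any denoiser, averaged over the two models, is at least
\[
(1-\tau)R_0+\tau/4-Ce^{-cd}.
\]
By (T1), with probability at least $1-Ce^{-cd}$ we have $|Y|^2<3d/4$ under the noise $\gamma$, and $|Y|^2>3d/4$ under the noise $\nu_\theta$. Use the Bayes denoiser for $\gamma$ in the first region and the projection of $f_\theta$ in the second. This shows that the Bayes risk of $(\mu,\nu'_\theta)$ is at most
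\[
(1-\tau)R_0+\tau/5+Ce^{-cd}.
\]
Since $\kappa\ge1/n$ and $C_4$ is large, the two excess risks of any denoiser sum to at least $\tau/20$. Also, the two laws of the $n$ samples overlap in mass at least $\frac12$. One of the two expected excess risks is therefore at least $\tau/80\ge c\kappa/\log n$.\qed

\end{document}
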